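\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rf}{\mathfrak{R}}
\newcommand{\wrt}{\,\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\im}{Im}

\title{Sharp Logarithmic Regularity of Images Generated by Deep Convolutional Networks with $L^2$ Kernels and Lipschitz Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
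\maketitle

\begin{abstract}
Habring and Holler proved that function space convolutional networks with $L^2$ kernels, a Lipschitz activation and at least two layers map measures to continuous images. The effect of the layers beyond the second is quantified here. Consider networks with $L\ge3$ layers on a fixed rectangle, without skip connections, and with bounded input and kernel norms. It is shown that an isolated detail of area $\delta$ has contrast $O(|\log\delta|^{-(L-2)/2})$, and that two outputs at $L^2$ distance $\delta$ have uniform distance $O(|\log\delta|^{-(L-1)/2})$. For $L=2$ neither quantity needs to tend to zero. The first rate is attained by ReLU networks. The second is attained by arbitrarily small Lipschitz perturbations of the ReLU, and by the ReLU itself up to a factor $|\log\delta|^{1/4}$. Moreover, the set of all images that ReLU networks of this type can generate becomes strictly smaller with every added layer.
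\end{abstract}

\section{Introduction}

The subject of this paper is the smoothing that depth imposes on a convolutional neural network (CNN) whose output is an image. Habring and Holler \cite{HH} introduced a function space model for such networks and identified it as the infinite resolution limit of networks on pixel grids. Weight decay places the kernels of this model in $L^2$. Their regularity theorem \cite[Theorem 2.7]{HH}, which extends a result for linear networks \cite{HHgen}, says that the output is then continuous whenever the input is a measure, the activation is Lipschitz, and there are at least two layers. All of the gain occurs in the first two layers. The later ones are only used to preserve it, and an example in \cite[Remark 2.9]{HH} shows that an $L^2$ kernel need not add any Sobolev smoothness.

We ask how far this theorem can be improved for deeper networks. In terms of a modulus of continuity it cannot: at every depth, kernels of norm at most one produce waves of fixed amplitude and arbitrarily high frequency. Nevertheless, each layer does add regularity, namely half a power of a logarithm. Consider networks with $L\ge3$ layers on a fixed rectangle and without skip connections. Let $W$ bound the product of the norm of the input, the norms of the kernels and the Lipschitz constants of the activations. We prove the following for small $\delta$, with constants that do not depend on the biases or on the number of channels.
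\begin{itemize}
\item[i)] Every gray value of the output is taken on an area of at least $\delta$, up to an error of $CW|\log\delta|^{-(L-2)/2}$. ReLU networks attain this rate.
\item[ii)] The mean squared error controls the uniform error. Any two outputs satisfy
\[
\|u_1-u_2\|_2\le\delta W\quad\Longrightarrow\quad\|u_1-u_2\|_\infty\le CW|\log\delta|^{-(L-1)/2}.
\]
This rate is attained by a fixed activation, which can be chosen arbitrarily close to the ReLU in the Lipschitz norm. For the ReLU itself we show that the best exponent lies between $\frac{L-1}2$ and $\frac{L-1}2+\frac14$.
\item[iii)] For every $L\ge2$ there is an explicit image that a single-channel ReLU network with $L$ layers generates, but no deeper network does, whatever its Lipschitz activation, channels, input and $L^2$ kernels.
\end{itemize}
Statements i) and ii) have no counterpart for two layers, so the optimal exponents in ii) for $L=2,3,4,5,\dots$ are $0,1,\frac32,2,\dots$. The logarithm in ii) is caused by the nonlinearity, since affine activations give a power of $\delta$.

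Continuum interpretations of U-nets are surveyed in \cite{ABKMS}. For \emph{linear} convolutional networks with full-size periodic kernels, weight decay is known to act as an $\ell^{2/L}$ penalty on Fourier coefficients \cite{GLSS}. This description does not survive an activation function, because non-analytic functions do not even preserve the absolute convergence of Fourier series \cite{Kahane}. The closest relatives of i) are the almost-periodicity theorems for convolutions, which go back to Bogolyubov; see \cite{CS,CLS,SS} and, for recent bounds, \cite{Fei}. Apart from boundary effects, the upper bound in i) for $L=3$ is essentially a result of this kind. For fully connected networks, depth hierarchies in terms of width point in the opposite direction to iii) \cite{Safran}, while norm-controlled univariate ReLU classes do not change with depth up to a constant \cite{NN}. We know of no earlier result that determines the gain per layer for nonlinear CNNs, or that gives ii) or iii).

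Several of our tools are classical. That Lipschitz maps do not increase the metric entropy of the set of translates of a function is the idea behind Pisier's algebra \cite{Pisier}. We combine it with the multiplicativity of entropy numbers \cite{CarlS}. Approximating an activation by polynomials and passing to tensor powers is a device from kernel learning \cite{SSS}; the additional half power in ii) comes from applying it separately on each cell of an entropy covering. The examples use the Riesz products of Salem and Zygmund \cite{SZ} and the spreading of the spectrum of $e^{itg}$ that is familiar from the symbolic calculus \cite{Kahane}.

\paragraph{Outline of the paper.} Section~\ref{sec:upper} fixes the model and proves the upper bounds in i) and ii). Section~\ref{sec:lower} constructs the networks that attain them and proves iii). Three auxiliary lemmas about the boundary of the image domain are deferred to Appendix~\ref{sec:app}.

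\section{Regularity of Deep Networks in Function Space}\label{sec:upper}

All layers act on one rectangle, which after an affine change of coordinates is $\Omega=(0,\frac12)^2$. The kernels are defined on a bounded open rectangle $\Sigma\ni0$. We write $\T=\R^2/\Z^2$, $\tau_xF=F(\cdot+x)$ and $\hat F(\xi)=\int_\T F(x)e^{-2\pi i\xi\cdot x}\wrt x$. Vectors carry the Euclidean norm and matrices the Frobenius norm. The characteristic function of a set $A$ is $\chi_A$, and $\N=\{1,2,\dots\}$. Unless stated otherwise, $c,C,C_1,\dots$ are positive constants that depend only on $L$ and $\Sigma$.

Reflection padding extends a function $f$ on $\Omega$ to the function $\Rf f$ that is $\Z^2$-periodic and even in each variable. A Radon measure $\mu\in\Mc(\overline\Omega)$ is extended in the same way, and $\Rf\mu$ has total variation at most $4\|\mu\|_\Mc$ on $\T$. We put $f*w(x)=\int w(y)f(x-y)\wrt y$. The following is \cite[Definition 2.5]{HH} for $p=2$ and equal domains, with several channels allowed.

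\begin{definition}[Function space CNN]\label{def:net}
Let $L\ge2$, let $d_0,\dots,d_L\in\N$ with $d_L=1$, and let $\sigma:\R\to\R$ be Lipschitz continuous and applied componentwise. Given an input $\mu^0=\mu\in\Mc(\overline\Omega)^{d_0}$, kernels $w^l\in L^2(\Sigma)^{d_{l+1}\times d_l}$ and biases $b^l\in\R^{d_{l+1}}$, set
\[
g^{l+1}=(\Rf\mu^l)*w^l+b^l\quad(0\le l\le L-1),\qquad
\mu^l=\sigma(g^l)|_\Omega\quad(1\le l\le L-1).
\]
The \emph{output} of this network of \emph{depth} $L$ is $u=g^L|_{\overline\Omega}$. The \emph{size} of the network is
\[
\Lip(\sigma)^{L-1}\,\|\mu\|_\Mc\prod_{l=0}^{L-1}\|w^l\|_2 .
\]
\end{definition}

For a given activation and input, a bound on the weight decay penalty $\sum_l\|w^l\|_2^2$ bounds the size. The pre-activations $g^l$ are functions on $\T$, which allows us to remove biases and scales.

\begin{lemma}[Normal form]\label{lem:normal}
For a network of size at most $W$ we have $g^L=\mathrm{const}+A\,G_L$ with $0\le A\le CW$, where
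\begin{equation}\label{eq:chain}
G_{k+1}=f_k*v_k\quad(1\le k\le L-1),\qquad f_k=\Rf\big(\sigma_k(G_k)|_\Omega\big)\quad(2\le k\le L-1).
\end{equation}
Here the convolutions are taken on $\T$, we have $\|f_k\|_2\le1$, $\|v_k\|_2\le1$ and $\|G_{k+1}\|_\infty\le1$, and $\sigma_k$ applies to each channel a $1$-Lipschitz function that vanishes at $0$.
\end{lemma}

\begin{proof}
If the size is zero, $g^L$ is constant and we take $A=0$ and the zero chain. Otherwise let $\ell=\Lip(\sigma)$, and let $C_\Sigma$ be the norm of the periodization $L^2(\Sigma)\to L^2(\T)$. Let $v_k$ be the periodization of $w^k/(C_\Sigma\|w^k\|_2)$. By Young's inequality, $g^1=b^0+A_1G_1$ with $A_1=4C_\Sigma\|\mu\|_\Mc\|w^0\|_2$ and $\|G_1\|_2\le1$.

Suppose that $g^k=\beta+A_kG_k$ with a constant vector $\beta$ and $\|G_k\|_2\le1$. Put
\[
\sigma_k(t)=\frac{\sigma(\beta+A_kt)-\sigma(\beta)}{2\ell A_k},\qquad f_k=\Rf\big(\sigma_k(G_k)|_\Omega\big).
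\]
Then $\|f_k\|_2\le1$ and $\Rf\mu^k=\sigma(\beta)+2\ell A_kf_k$. Hence $g^{k+1}=\mathrm{const}+A_{k+1}\,f_k*v_k$ with $A_{k+1}=2\ell C_\Sigma\|w^k\|_2A_k$. The Cauchy--Schwarz inequality gives $\|f_k*v_k\|_\infty\le1$.
\end{proof}

\subsection{Almost Periods}

We follow through the network the number of essentially different translates of an activation.

\begin{definition}[Repetitive functions]
Let $M\ge1$ and $\eta>0$. A function $F\in L^2(\T)^d$ is \emph{$(M,\eta)$-repetitive} if $\T$ can be partitioned into at most $M$ Borel sets, called cells, such that $\|\tau_xF-\tau_yF\|_2\le\eta$ whenever $x$ and $y$ lie in the same cell.
\end{definition}

\begin{lemma}[Convolution]\label{lem:conv}
If $f$ is $(M,\eta)$-repetitive and $\|v\|_2\le1$, then $f*v$ is $(8^nM,3\eta/\sqrt n)$-repetitive for every $n\in\N$.
\end{lemma}

\begin{proof}
The operator $h\mapsto h*v$ has Hilbert--Schmidt norm $\|v\|_2$. It therefore has a singular value decomposition $h*v=\sum_js_j\langle h,e_j\rangle e_j'$ with $s_1\ge s_2\ge\dots\ge0$ and $\sum_js_j^2\le1$. For $\|h\|_2\le1$, the numbers $t_j=s_j\langle h,e_j\rangle$ satisfy $\sum_j|t_j|\le1$ and $\sum_{j>n}t_j^2\le s_n^2\le1/n$. For $j\le n$, let $k_j(h)$ be $nt_j$ rounded towards zero. Then
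\[
\Big\|h*v-\frac1n\sum_{j\le n}k_j(h)e_j'\Big\|_2^2\le\frac2n .
\]
Since $\sum_j|k_j(h)|\le n$, the vector $k(h)\in\Z^n$ takes at most $2^n\binom{2n}n\le8^n$ values.

In each cell of $f$ fix a point $x_0$, and subdivide the cell according to the value of $k((\tau_xf-\tau_{x_0}f)/\eta)$. Convolution commutes with translations, so the translates of $f*v$ by two points of a new cell differ by at most $2\eta\sqrt{2/n}$.
\end{proof}

\begin{proposition}\label{prop:rep}
In \eqref{eq:chain}, the function $f_k$ is $(e^{Cn},Cn^{-(k-1)/2})$-repetitive for all $n\in\N$ and $1\le k\le L-1$.
\end{proposition}

\begin{proof}
The function $f_1$ is $(1,2)$-repetitive. If $f_k$ is $(M,\eta)$-repetitive, then $G_{k+1}$ is $(8^nM,3\eta/\sqrt n)$-repetitive by Lemma~\ref{lem:conv}. The same cells work for $\sigma_{k+1}(G_{k+1})$, because $\sigma_{k+1}$ is $1$-Lipschitz. By Lemma~\ref{lem:padrep}, $f_{k+1}$ is then repetitive with parameters $4^n(8^nM)^4$ and $12\eta/\sqrt n+6\cdot2^{-n/2}$. The claim follows by induction.
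\end{proof}

To state the first result, define for $u\in C(\overline\Omega)$ and $0<\delta\le\frac18$ the \emph{contrast at area $\delta$},
\[
\con_\delta(u)=\inf\Big\{\varepsilon\ge0\ \Big|\ \big|\{y\in\Omega:|u(y)-u(x)|\le\varepsilon\}\big|\ge\delta\ \text{ for all }x\in\overline\Omega\Big\}.
\]
If a detail has area less than $\delta$ and contains a gray value that differs by more than $\varepsilon$ from all gray values outside the detail, then $\varepsilon\le\con_\delta(u)$.

\begin{theorem}[Quantitative continuity]\label{thm:cont}
Let $u$ be the output of a network of depth $L\ge3$ and size at most $W$. For every $n\in\N$ there is a closed set $B\subset[0,\frac14]$, containing $0$, with the following properties.
\begin{itemize}
\item $|B\cap[0,r]|\ge e^{-Cn}r$ for all $0<r\le\frac14$.
\item $|u(x)-u(y)|\le CWn^{-(L-2)/2}$ for all $x,y\in\overline\Omega$ with $|x_1-y_1|\in B$ and $|x_2-y_2|\in B$.
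\end{itemize}
Consequently,
\begin{equation}\label{eq:con}
\con_\delta(u)\le CW|\log\delta|^{-(L-2)/2}\qquad\text{for }0<\delta\le\tfrac18 .
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rep}, $f_{L-1}$ is $(M,\eta)$-repetitive with $M=e^{Cn}$ and $\eta=Cn^{-(L-2)/2}$. If $x$ and $y$ lie in the same cell, the Cauchy--Schwarz inequality gives $\|\tau_{x-y}G_L-G_L\|_\infty\le\eta$. Let
\[
B=\big\{t\in[0,\tfrac14]\ \big|\ \|\tau_{(t,0)}G_L-G_L\|_\infty\le\eta,\ \|\tau_{(0,t)}G_L-G_L\|_\infty\le\eta\big\}.
\]
This set contains $0$, and it is closed because $G_L$ is continuous. The second property follows from Lemma~\ref{lem:normal} and the triangle inequality.

Now classify the numbers $t\in[0,r]$ by the cells that contain $(t,0)$ and $(0,t)$. One class $I$ has measure at least $r/M^2$. All nonnegative differences of elements of $I$ belong to $B$. Since $B$ is closed, $I-\inf I\subset B\cap[0,r]$, which is the first property.

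For each $x\in\overline\Omega$ there is a choice of signs such that $x+(\pm t_1,\pm t_2)\in\Omega$ for all $t\in(0,\frac14)^2$. Hence $|u-u(x)|\le CWn^{-(L-2)/2}$ on an area of at least $|B|^2\ge e^{-C_1n}$. If $\delta\le e^{-C_1}$, the choice $n=\lfloor|\log\delta|/C_1\rfloor$ gives \eqref{eq:con}. For larger $\delta$ it suffices that the oscillation of $u$ is at most $CW$.
\end{proof}

\subsection{From Mean Squared Error to Uniform Error}

Next we show that few frequencies carry most of the output. For $K\in\N$ let
\[
E_K(F)=\min_{\#\Lambda\le K}\Big(\sum_{\xi\in\Z^2\setminus\Lambda}|\hat F(\xi)|^2\Big)^{1/2}
\]
be the error of the best $K$-term approximation. The set $\Lambda$ is common to all channels. The point of the following lemma is that the exponent contains $m\eta$ rather than $m$.

\begin{lemma}[Activation]\label{lem:act}
Let $f$ be $(M,\eta)$-repetitive, let $\|f\|_2\le1$ and $\|v\|_2\le1$, and let $F$ arise from $f*v$ by applying to each channel a $1$-Lipschitz function that vanishes at $0$. Then, with an absolute constant $C$,
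\[
E_K(F)\le\frac Cm+Cm\sqrt{\frac MK}\;e^{\pi m\eta/2}\qquad\text{for all }m,K\in\N.
\]
\end{lemma}

\begin{proof}
Let $v^{(j)}$ be the rows of $v$ and $a_j=\|v^{(j)}\|_2$, so that $\sum_ja_j^2\le1$. Channels with $a_j=0$ vanish and are ignored. The function $Z_j=f*v^{(j)}/a_j$ takes values in $[-1,1]$. We have $F_j=a_j\zeta_j(Z_j)$ with a $1$-Lipschitz function $\zeta_j:[-1,1]\to[-1,1]$. Extend $\zeta_j$ by reflection to a $4$-periodic function. By Jackson's theorem \cite[Chapter III, \S13]{Zygmund} there is
\[
p_j(z)=\sum_{|k|\le m}\gamma_{j,k}\,e^{i\pi kz/2}\qquad\text{with }\|p_j-\zeta_j\|_\infty\le C/m .
\]
In particular $|\gamma_{j,k}|\le C$. Put $P_j=p_j(Z_j)$.

We now factorize $P_j(x+y)$. Let $D_r$ be the nonempty cells of $f$, and fix points $y_r\in D_r$. Let $H$ be the real $L^2$ space that contains $f$. For $y\in D_r$,
\[
Z_j(x+y)=Z_j(x+y_r)+\langle\phi_j(x),\Delta(y)\rangle_H,
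\]
where $\phi_j(x)=v^{(j)}(x-\cdot)/a_j$ has norm $1$ and $\Delta(y)=\tau_yf-\tau_{y_r}f$ has norm at most $\eta$. Let $R=\pi m\eta/2$ and $|t|\le\pi m/2$. In the complexification of $\bigoplus_r\bigoplus_{k\ge0}H^{\otimes k}$ define
\[
\Phi_{j,t}(x)=\bigg(e^{itZ_j(x+y_r)}\Big(\frac{it\eta}{\sqrt R}\Big)^k\frac{\phi_j(x)^{\otimes k}}{\sqrt{k!}}\bigg)_{r,k},\qquad
\Psi(y)=\bigg(\chi_{D_r}(y)\Big(\frac{\sqrt R}{\eta}\Big)^k\frac{\Delta(y)^{\otimes k}}{\sqrt{k!}}\bigg)_{r,k}.
\]
Then $\|\Phi_{j,t}(x)\|^2\le Me^R$ and $\|\Psi(y)\|^2\le e^R$. With the bilinear extension of the inner product, the exponential series gives
\[
e^{itZ_j(x+y)}=\langle\Phi_{j,t}(x),\Psi(y)\rangle .
\]
The map $\Psi$ depends neither on $t$ nor on $j$. Summing over the frequencies of $p_j$, we obtain $P_j(x+y)=\langle\Phi_j(x),\Psi(y)\rangle$ with $\|\Phi_j(x)\|^2\le Cm^2Me^R$. Integration against $e^{-2\pi i\xi\cdot(x+y)}$ in both variables yields
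\[
\hat P_j(\xi)=\langle\hat\Phi_j(\xi),\hat\Psi(\xi)\rangle .
\]

Let $\Lambda$ consist of $K$ frequencies at which $\|\hat\Psi(\xi)\|$ is largest. By Parseval's identity, $\|\hat\Psi(\xi)\|^2\le e^R/K$ outside $\Lambda$. Parseval's identity for $\Phi_j$ now gives $\sum_{\xi\notin\Lambda}|\hat P_j(\xi)|^2\le Cm^2Me^{2R}/K$. Therefore
\[
\Big(\sum_{\xi\notin\Lambda}|\hat F_j(\xi)|^2\Big)^{1/2}\le a_j\Big(\frac Cm+Cm\sqrt{\frac MK}\,e^R\Big).
\]
It remains to square and to sum over $j$.
\end{proof}

\begin{proposition}[Concentration of the spectrum]\label{prop:spec}
Let $L\ge3$. In \eqref{eq:chain} we have $\sum_\xi|\hat G_L(\xi)|\le1$, and for every $K\ge2$ there is a set $\Lambda$ of at most $K$ frequencies with
\[
\sum_{\xi\notin\Lambda}|\hat G_L(\xi)|\le C(\log K)^{-(L-1)/2}.
\]
\end{proposition}

\begin{proof}
We have $|\hat G_L|\le|\hat v_{L-1}|\,|\hat f_{L-1}|$. By the Cauchy--Schwarz inequality, the first claim holds and the second reduces to
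\begin{equation}\label{eq:EK}
E_K(f_{L-1})\le C(\log K)^{-(L-1)/2}.
\end{equation}
Let $n\in\N$. We apply Lemma~\ref{lem:act} to $f=f_{L-2}$ and $F=\sigma_{L-1}(G_{L-1})$. Proposition~\ref{prop:rep} allows $M=e^{Cn}$ and $\eta=Cn^{-(L-3)/2}$. Choose $m=\lceil n^{(L-1)/2}\rceil$, so that $m\eta\le Cn$. For $K_0=\lceil e^{C_1n}\rceil$ with $C_1$ large enough, we get $E_{K_0}(F)\le C/m$ and $K_0^{-1/2}\le1/m$. Lemma~\ref{lem:padspec} then gives $E_K(f_{L-1})\le C/m$ for all $K\ge36K_0^5$, and hence for all $K\ge e^{C_2n}$. If $K\ge e^{C_2}$, take $n=\lfloor(\log K)/C_2\rfloor$. For smaller $K$, \eqref{eq:EK} follows from $\|f_{L-1}\|_2\le1$.
\end{proof}

\begin{theorem}[Uniform error]\label{thm:unif}
Let $u_1,u_2$ be outputs of two networks of depth $L\ge3$ and size at most $W$, where $W>0$. Their inputs, activations and numbers of channels may differ. If $\|u_1-u_2\|_{L^2(\Omega)}\le\delta W$ with $0<\delta\le\frac18$, then
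\[
\max_{\overline\Omega}|u_1-u_2|\le CW|\log\delta|^{-(L-1)/2}.
\]
\end{theorem}

\begin{proof}
Let $V$ be the difference of the two final pre-activations, divided by $W$. By Lemma~\ref{lem:normal} and Proposition~\ref{prop:spec}, $V$ is a constant plus a function whose Fourier coefficients have $\ell^1$ norm at most $C$. Since $\|V\|_{L^2(\Omega)}\le1$, the constant is bounded by $C$ as well. Thus $\sum_\xi|\hat V(\xi)|\le C$, which settles the case $\delta>\frac1{16}$.

Otherwise $K=\lfloor\delta^{-1/4}\rfloor\ge2$. Let $\Lambda$ be the union of $\{0\}$ and the two sets given by Proposition~\ref{prop:spec}. Then $\#\Lambda\le3K$, and Lemma~\ref{lem:nik} yields
\[
\max_{\overline\Omega}|V|\le CK^3\delta+\frac CK+C(\log K)^{-(L-1)/2}\le C|\log\delta|^{-(L-1)/2}.\qedhere
\]
\end{proof}

\begin{remark}[Variants]\label{rem:var}\
\begin{itemize}
\item Taking $u_2$ constant, Theorem~\ref{thm:unif} bounds the height of a spike on a flat background. Theorem~\ref{thm:cont} allows any background and is weaker by half a power.
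\item If $\sigma$ is affine, the function $F$ in the proof of Proposition~\ref{prop:spec} satisfies $\sum_\xi|\hat F(\xi)|\le1$, so $E_K(F)\le K^{-1/2}$. The same proofs then give a positive power of $\delta$ in Theorem~\ref{thm:unif}.
\item An input in $L^2$ counts as one more layer. If $\|\mu\|_\Mc$ is replaced by $\|\mu\|_2$ in the size, the chain \eqref{eq:chain} can be started at $f_1=\Rf\mu/(2\|\mu\|_2)$. Both theorems then hold for $L\ge2$, with $L+1$ in place of $L$ in the exponents.
\end{itemize}
\end{remark}

\section{Networks That Attain the Bounds}\label{sec:lower}

Fix an even integer $q\ge4$, depending only on $\Sigma$, such that $Q=[-\frac1{2q},\frac1{2q}]^2\subset\Sigma$. All examples use the same input: the probability measure $\mu_q$ with mass $4/q^2$ at each point of $\Omega\cap q^{-1}(\Z+\frac12)^2$. We call a network \emph{standard} if it has one channel in each layer, input $\mu_q$, kernels of norm at most $1$, and biases in $[-4,4]$. The activations in the examples satisfy
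\begin{equation}\label{eq:lin}
\sigma(t)=t\qquad\text{for }t\ge3,
\end{equation}
as the ReLU $t\mapsto t_+=\max(t,0)$ does.

\subsection{Passing Lacunary Series through the Network}

For $\varphi\in L^2(\R/\Z)$ let $w_\varphi(y)=q\,\chi_Q(y)\,\varphi(qy_1)$, so that $\|w_\varphi\|_2=\|\varphi\|_2$. The translates of $Q$ by the atoms of $\Rf\mu_q$ tile the plane. Hence, for $F\in L^2(\R/\Z)$, $f(x)=F(qx_1)$ and almost every $x$,
\begin{equation}\label{eq:1d}
(\Rf\mu_q)*w_\varphi(x)=\frac4q\,\varphi\big(qx_1-\tfrac12\big),\qquad f*w_\varphi(x)=\frac1q\,(F*\varphi)(qx_1).
\end{equation}
The last convolution is taken on $\R/\Z$. If $F$ is even, then $\Rf(f|_\Omega)=f$, so padding has no effect.

\begin{lemma}\label{lem:transport}
Let $\sigma$ satisfy \eqref{eq:lin}, let $N\ge4$ be even, and let $(\beta_k)_{k\ge1}$ be real with $\sum_k\beta_k^2\le1$. For every $l\ge2$ and $|b|\le4$ there is a standard network of depth $l$ with
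\[
g^l(x)=b+4(2q)^{-l}\,Y_l(qx_1),\qquad\text{where }Y_l(s)=\sum_k\beta_k^l\cos(2\pi N^ks).
\]
\end{lemma}

\begin{proof}
Consider the Riesz product
\[
\varphi(s)=\frac12\im\prod_{k\ge1}\big(1+i\beta_k\cos(2\pi N^ks)\big).
\]
The finite sums $\sum_k\epsilon_kN^k$ with $\epsilon_k\in\{-1,0,1\}$ are distinct, so the partial products are partial sums of one Fourier series. They are bounded by $\prod_k(1+\beta_k^2)^{1/2}\le\sqrt e$ and therefore converge in $L^2$. The function $\varphi$ is even, has period $\frac12$, and satisfies $|\varphi|\le1$ and $\hat\varphi(\pm N^k)=\beta_k/4$.

Take $w^0=w_\varphi$ and let all further kernels be $w_{Y_1}$. Let the last bias be $b$ and all other biases be $4$. By \eqref{eq:1d}, $g^1(x)=4+\frac4q\varphi(qx_1)\ge3$, so $\sigma$ leaves $g^1$ unchanged. The claim now follows inductively from \eqref{eq:1d} and
\[
1*Y_1=0,\qquad\varphi*Y_1=\tfrac14Y_2,\qquad Y_j*Y_1=\tfrac12Y_{j+1}.
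\]
Indeed, $|Y_j|\le1$ for $j\ge2$, so all hidden pre-activations are at least $3$.
\end{proof}

We mostly use $\beta_1=\dots=\beta_n=n^{-1/2}$ and $\beta_k=0$ for $k>n$. Put
\[
X_{n,N}(s)=\sum_{k=1}^n\cos(2\pi N^ks),\qquad\alpha_l=4\,(2q\sqrt n)^{-l}.
\]
Scaling down the last kernel, we obtain standard networks of any depth $l\ge2$ with
\begin{equation}\label{eq:alpha}
g^l(x)=b+\alpha X_{n,N}(qx_1)\qquad\text{for any }0\le\alpha\le\alpha_l,\ |b|\le4 .
\end{equation}
The case $n=1$, $N\to\infty$ shows that at no depth do the outputs of standard networks have a common modulus of continuity.

We also need a tail bound. By convexity, $e^{t\cos\theta}\le\cosh t+\sinh t\cos\theta$. Products of distinct terms of $X_{n,N}$ have mean zero, so $\int_0^1e^{tX_{n,N}}\le(\cosh t)^n\le e^{nt^2/2}$. Markov's inequality with $t=\frac12$ gives
\begin{equation}\label{eq:tail}
\big|\{s\in[0,1]:X_{n,N}(s)\ge n/2\}\big|\le e^{-n/8}.
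\end{equation}

\begin{theorem}[Sharpness of Theorem~\ref{thm:cont}]\label{thm:contsharp}
For every $L\ge2$ and $0<\delta\le\frac18$ there is a standard ReLU network of depth $L$ whose output satisfies
\[
\con_\delta(u)\ge c\,|\log\delta|^{-(L-2)/2}.
\]
\end{theorem}

\begin{proof}
Let $n=\lceil8|\log\delta|\rceil$ and $u(x)=\alpha_LX_{n,4}(qx_1)$, as in \eqref{eq:alpha}. Then $u(0)=\alpha_Ln$. By \eqref{eq:tail}, the set where $|u-u(0)|\le\alpha_Ln/2$ has area at most $\frac14e^{-n/8}<\delta$. Hence $\con_\delta(u)\ge\alpha_Ln/2\ge cn^{-(L-2)/2}$.
\end{proof}

\subsection{Spikes on a Flat Background}

To obtain a spike, we let the last activation spread the $n$ frequencies in \eqref{eq:alpha} over exponentially many, and we use the last kernel as a matched filter. Let $S_n=\sum_{k=1}^n\cos\theta_k$ with independent, uniformly distributed angles $\theta_k$.

We recall that $e^{it\cos\theta}=\sum_mi^mJ_m(t)e^{im\theta}$, where $J_m$ are the Bessel functions. Parseval's identity and $|J_m|=|J_{-m}|$ give $|J_m|\le2^{-1/2}$ for $m\ne0$. The even function $J_0$ is positive and decreasing on $[0,2]$, with $J_0(1)<\frac45$ and $J_0(2)<\frac14$. In particular,
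\begin{equation}\label{eq:bessel}
|J_m(t)|\le\tfrac45\qquad\text{for all }m\in\Z\text{ and }1\le|t|\le2 .
\end{equation}

\begin{lemma}[Matched filter]\label{lem:filter}
Let $L\ge3$, $n\in\N$, $0\le\alpha\le\alpha_{L-1}$ and $|b|\le4$, and let $\sigma$ be a Lipschitz function satisfying \eqref{eq:lin}. Let $\psi(s)=\int e^{its}\wrt\nu(t)$ be real-valued, where $\nu$ is a finite complex measure on $\{1\le|t|\le2\}$. Suppose that
\[
A=\E\big[\sigma(b+\alpha S_n)\,\psi(S_n)\big]>0,\qquad D=\E\big[\psi(S_n)^2\big]>0.
\]
Then there is a standard network of depth $L$ with activation $\sigma$ and
\[
u(0)\ge\frac{A}{2q\sqrt D},\qquad\|u\|_{L^2(\Omega)}\le\frac{\|\nu\|_\Mc}{\sqrt D}\Big(\frac45\Big)^n\max_{[-5,5]}|\sigma| .
\]
\end{lemma}

\begin{proof}
For even $N\ge4$ put $F=\sigma(b+\alpha X_{n,N})$ and $h=\psi(X_{n,N})$. Both functions are even. For each $m\in\Z^n\setminus\{0\}$ we have $\sum_km_kN^k\ne0$ when $N$ is large. By Weyl's criterion, the distribution of $(2\pi N^ks)_{k\le n}$ for uniform $s\in[0,1]$ tends to that of $(\theta_k)_{k\le n}$. Hence $\|h\|_2^2\to D$ and $(F*h)(0)\to A$ as $N\to\infty$.

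Use \eqref{eq:alpha} for the first $L-1$ layers, and add a layer with kernel $w_{h/\|h\|_2}$ and bias $0$. By \eqref{eq:1d},
\[
u(x)=\frac{(F*h)(qx_1)}{q\|h\|_2}.
\]
This gives the first estimate for large $N$.

The function $H(\theta)=\psi(\sum_k\cos\theta_k)$ is smooth on the $n$-dimensional torus, so its Fourier coefficients are absolutely summable. By \eqref{eq:bessel},
\[
|\hat H(m)|=\Big|\int\prod_{k=1}^nJ_{m_k}(t)\wrt\nu(t)\Big|\le\|\nu\|_\Mc\Big(\frac45\Big)^n .
\]
The coefficient $\hat h(j)$ is the sum of $\hat H(m)$ over all $m$ with $\sum_km_kN^k=j$. At most one of these $m$ satisfies $\max_k|m_k|<N/2$, and the contribution of the others tends to zero as $N\to\infty$, uniformly in $j$. For large $N$ we therefore have
\[
\|F*h\|_2\le\|F\|_2\sup_j|\hat h(j)|\le2\|F\|_\infty\|\nu\|_\Mc\Big(\frac45\Big)^n .
\]
Since $\alpha n\le1$ and $q\ge4$, the second estimate follows.
\end{proof}

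The extremal activation has small oscillations at every scale. Define
\[
z(t)=4^{-j}\sin(4^jt)\quad\text{for }t\in I_j=[\pi2^{-j},\pi2^{1-j}],\ j\ge2,\qquad z(t)=0\quad\text{for }t\notin(0,\tfrac\pi2].
\]
This function vanishes at the endpoints of each $I_j$, is $1$-Lipschitz, and satisfies $|z(t)|\le t^2/\pi^2$. For $0<\kappa\le1$ let
\[
\sigma^{(\kappa)}(t)=t_++\kappa\,z(t-1).
\]
Then $\sigma^{(\kappa)}$ is nondecreasing and $2$-Lipschitz, and it satisfies \eqref{eq:lin}.

\begin{theorem}[Sharpness of Theorem~\ref{thm:unif}]\label{thm:unifsharp}
Let $0<\delta\le\frac18$ and $0<\kappa\le1$. In each of the following cases there is a standard network of depth $L$ whose output satisfies $\|u\|_{L^2(\Omega)}\le\delta$ and
\[
\max_{\overline\Omega}|u|\ge
\begin{cases}
c\,\kappa\,|\log\delta|^{-(L-1)/2}&\text{if }L\ge3\text{ and }\sigma=\sigma^{(\kappa)},\\[2pt]
c\,|\log\delta|^{-(L-1)/2-1/4}&\text{if }L\ge3\text{ and }\sigma\text{ is the ReLU},\\[2pt]
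c&\text{if }L=2\text{ and }\sigma\text{ is the ReLU}.
\end{cases}
\]
\end{theorem}

\begin{proof}
In the first two cases let $n=\lceil C_1|\log\delta|\rceil$ with a sufficiently large constant $C_1$.

\textbf{Case 1:} Let $\alpha=4^{-j}$ be the largest integer power of $4$ that does not exceed $\alpha_{L-1}$. Since $\alpha_{L-1}\le1/(16n)$, we have $j\ge2$ and $\alpha n\le\frac1{16}$. Let $t_j=3\pi2^{-j-1}$ be the midpoint of $I_j$. We claim that
\begin{equation}\label{eq:z}
|\alpha^{-1}z(t_j+\alpha s)-\sin s|\le3\alpha s^2\qquad\text{for all }s\in\R .
\end{equation}
If $|s|\le\pi2^{j-1}$, then $t_j+\alpha s\in I_j$, and the left-hand side vanishes because $4^jt_j\in2\pi\Z$. Otherwise $\alpha s^2>\pi^2/4$, and the left-hand side is at most
\[
1+\frac{2t_j^2+2\alpha^2s^2}{\pi^2\alpha}=\frac{11}2+\frac{2}{\pi^2}\,\alpha s^2\le\frac{24}{\pi^2}\,\alpha s^2\le3\alpha s^2 .
\]

We apply Lemma~\ref{lem:filter} with $\psi=\sin$ and $b=1+t_j$. Here $D=\frac12(1-J_0(2)^n)\in[\frac38,\frac12]$. As $b+\alpha S_n>0$,
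\[
\sigma^{(\kappa)}(b+\alpha S_n)=b+\alpha S_n+\kappa\,z(t_j+\alpha S_n).
\]
Further, $\E[\sin S_n]=0$, $\E[S_n\sin S_n]=-(J_0^n)'(1)\ge0$ and $\E[S_n^2]=n/2$. With \eqref{eq:z} we obtain
\[
A\ge\kappa\alpha\big(D-\tfrac32\alpha n\big)\ge\kappa\alpha/4 .
\]
Hence $u(0)\ge c\kappa n^{-(L-1)/2}$ and $\|u\|_{L^2(\Omega)}\le C(4/5)^n\le\delta$.

\textbf{Case 2:} Fix a real, even Schwartz function $\phi$ with $\phi(0)=1$ whose spectrum lies in $\{1\le|t|\le2\}$. We apply Lemma~\ref{lem:filter} with $\psi=\phi''$, $b=0$ and $\alpha=\alpha_{L-1}$.

The variable $\cos\theta_k$ has mean zero, variance $\frac12$ and characteristic function $J_0\in L^3(\R)$. By the local limit theorem \cite[Section XV.5]{Feller}, the density of $S_n/\sqrt{n/2}$ converges uniformly to the standard normal density. So the density $p_n$ of $S_n$ satisfies $\sqrt n\,p_n\to\pi^{-1/2}$ pointwise and boundedly. By dominated convergence,
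\[
\sqrt{\pi n}\,D\to\int_\R\psi^2>0,\qquad\sqrt{\pi n}\,\frac A\alpha\to\int_0^\infty s\,\phi''(s)\wrt s=1 .
\]
For $C_1$ large this gives $u(0)\ge c\,\alpha\,n^{-1/4}$ and $\|u\|_{L^2(\Omega)}\le Cn^{1/4}(4/5)^n\le\delta$.

\textbf{Case 3:} For small $r>0$ let $\varphi$ be the periodization of $(2r)^{-1/2}\chi_{[-r,r]}$. Take $w^0=w^1=w_\varphi$ and zero biases. By \eqref{eq:1d}, $u(x)=4q^{-2}(\varphi*\varphi)(qx_1-\frac12)$. Its maximum is $4q^{-2}$, and its $L^2$ norm tends to zero with $r$.
\end{proof}

\subsection{A Strict Hierarchy in Depth}

So far the size of the network has been bounded. The next result places no bound on the norms or on the number of channels. For $\gamma>1$ consider the continuous image
\[
u_\gamma(x)=\sum_{k\ge1}k^{-\gamma}\cos(2\pi\,4^kq\,x_1).
\]

\begin{theorem}[Depth hierarchy]\label{thm:hier}
Let $\gamma>1$ and $L\ge2$.
\begin{itemize}
\item If $L<2\gamma$, then $u_\gamma$ is the output of a single-channel ReLU network of depth $L$.
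\item If $L\ge2\gamma$, then $u_\gamma$ is not the output of any network of depth $L$ as in Definition~\ref{def:net}.
\end{itemize}
In particular, the sets $\mathcal R_L$ of all outputs of ReLU networks of depth $L$ satisfy $\mathcal R_2\supsetneq\mathcal R_3\supsetneq\mathcal R_4\supsetneq\cdots$.
\end{theorem}

\begin{proof}
If $L<2\gamma$, the sequence $(k^{-\gamma/L})_k$ is square summable. Normalize it, apply Lemma~\ref{lem:transport} with $N=4$, $l=L$ and $b=0$, and rescale the last kernel.

Now let $L\ge2\gamma$, which forces $L\ge3$, and suppose that $u_\gamma$ is an output. Given $\varepsilon>0$, split the last kernel as $w'+w''$, where $w'$ is smooth with compact support in $\Sigma$ and the network with last kernel $w''$ has size at most $\varepsilon$. Let $u''$ be the output of that network. The difference $u_\gamma-u''=(\Rf\mu^{L-1})*w'$ is Lipschitz continuous, with some constant $\ell_\varepsilon$.

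Apply Theorem~\ref{thm:cont} to $u''$ with $r=\frac14e^{-n}$. For every $n\in\N$ we obtain a set of $t\in[0,r]$, of measure at least $e^{-C_1n}$, on which
\begin{equation}\label{eq:up}
|u_\gamma(0,0)-u_\gamma(t,0)|\le\ell_\varepsilon e^{-n}+C\varepsilon n^{-(L-2)/2}.
\end{equation}
The constants $C$ and $C_1$ do not depend on $\varepsilon$. Fix an integer $C_2>8C_1$ and let $m=C_2n$. By \eqref{eq:tail}, the set of $t\in[0,1]$ with $X_{m,4}(qt)\ge m/2$ has measure less than $e^{-C_1n}$. Hence \eqref{eq:up} holds for some $t$ with $X_{m,4}(qt)<m/2$. For this $t$,
\[
u_\gamma(0,0)-u_\gamma(t,0)\ge m^{-\gamma}\sum_{k=1}^m\big(1-\cos(2\pi4^kqt)\big)\ge\tfrac12m^{1-\gamma}\ge\tfrac12(C_2n)^{-(L-2)/2}.
\]
Comparing with \eqref{eq:up} and letting $n\to\infty$ gives $\frac12C_2^{-(L-2)/2}\le C\varepsilon$. This is false for small $\varepsilon$.

Finally, the first activation $\mu^1$ of a network of depth $L+1$ lies in $L^2$, so it is an admissible input for the remaining $L$ layers. Thus $\mathcal R_{L+1}\subset\mathcal R_L$, and $u_{(L+1)/2}$ belongs only to the larger set.
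\end{proof}

\section{Conclusion}

The continuity theorem of Habring and Holler admits a quantitative form from the third layer on. Small details lose contrast, and the mean squared error controls the uniform error. Each further layer improves both estimates by half a power of a logarithm, and under the hypothesis of a Lipschitz activation neither rate can be improved. The gain is slow, but it is enough to remove images from the range of the network at every layer. It does not include any limit on the frequencies that a network of bounded size can produce.

\paragraph{Limitations.} For the ReLU itself, the exponent in Theorem~\ref{thm:unif} is determined only up to $\frac14$. This gap does not grow with $L$ and is smaller than the gain from one layer. We have not tried to optimize the dependence of the constants on $L$. Skip connections and layers on different domains are not treated. All results concern the function space model, in which the kernels keep their physical size as the grid is refined. They describe what networks can represent, and particular trained networks may be more regular.

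\appendix

\section{Boundary Estimates Needed in the Main Proofs}\label{sec:app}

The first two lemmas show that reflection padding has only a polynomial cost in the number of cells or frequencies. Both rest on the identity
\begin{equation}\label{eq:fold}
\Rf(F|_\Omega)=\sum_\rho(\chi_\Omega F)\circ\rho\qquad\text{almost everywhere on }\T,
\end{equation}
where $\rho$ runs over the four maps $(x_1,x_2)\mapsto(\pm x_1,\pm x_2)$.

\begin{lemma}\label{lem:padrep}
If $F$ is $(M,\eta)$-repetitive and $\|F\|_\infty\le1$, then $\Rf(F|_\Omega)$ is $(4^nM^4,\,4\eta+6\cdot2^{-n/2})$-repetitive for every $n\in\N$.
\end{lemma}

\begin{proof}
Divide $\T$ into $4^n$ squares of side $2^{-n}$. Put $x$ and $y$ in the same new cell if they lie in the same square and, for each $\rho$, the points $\rho x$ and $\rho y$ lie in the same cell of $F$. In that case $\|\tau_{\rho x}\chi_\Omega-\tau_{\rho y}\chi_\Omega\|_2^2\le2\cdot2^{-n}$, and therefore
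\[
\|\tau_{\rho x}(\chi_\Omega F)-\tau_{\rho y}(\chi_\Omega F)\|_2\le\eta+\sqrt2\cdot2^{-n/2}.
\]
Sum over $\rho$ and use \eqref{eq:fold}.
\end{proof}

\begin{lemma}\label{lem:padspec}
If $\|F\|_2\le1$ and $K\in\N$, then $E_{36K^5}\big(\Rf(F|_\Omega)\big)\le4E_K(F)+CK^{-1/2}$.
\end{lemma}

\begin{proof}
Let $P$ be a best $K$-term approximation of $F$, so that $\|P\|_\infty\le\sqrt K$. Let $S$ be the partial Fourier sum of $\chi_\Omega$ over $[-K^2,K^2]^2$. From $|\hat\chi_\Omega(\xi)|\le C(1+|\xi_1|)^{-1}(1+|\xi_2|)^{-1}$ we get $\|\chi_\Omega-S\|_2\le C/K$. Hence
\[
\|\chi_\Omega F-SP\|_2\le\|F-P\|_2+\|\chi_\Omega-S\|_2\|P\|_\infty\le E_K(F)+CK^{-1/2}.
\]
The product $SP$ has at most $K(2K^2+1)^2\le9K^5$ frequencies, and \eqref{eq:fold} completes the proof.
\end{proof}

The last lemma is an inequality of Nikolskii type that uses the $L^2$ norm on $\Omega$ only and holds up to the boundary. Such inequalities are known for finite exponential sums \cite{Erdelyi}. We need a version in which the remaining frequencies enter with a factor independent of $K$.

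\begin{lemma}\label{lem:nik}
Let $V\in C(\T)$ have an absolutely convergent Fourier series, and let $\#\Lambda\le K$ with an integer $K\ge2$. Then
\[
\max_{\overline\Omega}|V|\le16K^3\|V\|_{L^2(\Omega)}+\frac4K\sum_{\xi\in\Lambda}|\hat V(\xi)|+10\sum_{\xi\notin\Lambda}|\hat V(\xi)| .
\]
\end{lemma}

\begin{proof}
We first show that for any $\lambda_1,\dots,\lambda_K\in\R$ there is $h\in L^2(0,\frac14)$ whose transform $H(\lambda)=\int_0^{1/4}h(t)e^{i\lambda t}\wrt t$ satisfies
\begin{equation}\label{eq:h}
\|h\|_2^2\le16K^3,\qquad\sup_\R|H|\le3,\qquad|H(\lambda_j)-1|\le1/K\quad\text{for all }j.
\end{equation}
Let $\omega=16\log K$ and consider the Blaschke product
\[
\Theta(\zeta)=\prod_{j=1}^K\frac{\zeta-\lambda_j}{\zeta-\lambda_j+i\omega}.
\]
The rational function $1-\Theta$ vanishes at infinity and has its poles on the line $\im\zeta=-\omega$. By partial fractions there is $h$ with $1-\Theta(\zeta)=\int_0^\infty h(t)e^{i\zeta t}\wrt t$ for $\im\zeta>-\omega$. On the line $\im\zeta=-\omega/2$ every factor of $\Theta$ has modulus one, so there
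\[
|1-\Theta(\zeta)|\le\sum_{j=1}^K\frac{\omega}{|\zeta-\lambda_j+i\omega|}.
\]
Plancherel's theorem on this line gives $\|he^{\omega t/2}\|_{L^2(0,\infty)}\le K\sqrt\omega$. It follows that $\|h\|_2^2\le16K^3$ and, by the Cauchy--Schwarz inequality,
\[
\int_{1/4}^\infty|h|\le Ke^{-\omega/8}=\frac1K .
\]
On the real line $|\Theta|\le1$, and $\Theta(\lambda_j)=0$. So the restriction of $h$ to $(0,\frac14)$ satisfies \eqref{eq:h}.

Now fix $x\in\overline\Omega$ and signs $\epsilon_1,\epsilon_2$ such that $x+(\epsilon_1t_1,\epsilon_2t_2)\in\Omega$ for all $t\in(0,\frac14)^2$. For $k=1,2$, take $h_k$ and $H_k$ as in \eqref{eq:h} for a list of $K$ numbers that contains $2\pi\epsilon_k\xi_k$ for all $\xi\in\Lambda$. Then
\[
\int_{(0,1/4)^2}V\big(x+(\epsilon_1t_1,\epsilon_2t_2)\big)h_1(t_1)h_2(t_2)\wrt t
=\sum_\xi\hat V(\xi)e^{2\pi i\xi\cdot x}H_1(2\pi\epsilon_1\xi_1)H_2(2\pi\epsilon_2\xi_2).
\]
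The left-hand side has modulus at most $16K^3\|V\|_{L^2(\Omega)}$. On the right, the factor $H_1H_2$ differs from $1$ by at most $4/K$ for $\xi\in\Lambda$ and by at most $10$ for all other $\xi$. Comparison with the Fourier series of $V$ at $x$ proves the claim.
\end{proof}

\end{document}
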